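# Equilibrium Forces in Place of Rigidity: Edge Control of Generic Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graphs allow $n$ single-integrator agents in $\mathbb R^d$ to hold a generic shape at rest, with exponential stability, when each edge has its own controller. A controller may be dynamic, but it sees only the relative position of its two ends, applies equal and opposite inputs to them, and has no reference direction. We show that the graph must be rigid if the equilibrium forces are parallel to the edges, and that oblique equilibrium forces remove this requirement in dimensions two and three. In the plane, 2-connectivity is necessary and sufficient. There, a generic shape and a generic balanced force can be stabilized together, locally by memoryless controllers and almost globally with one dynamic edge. In space, 3-connectivity suffices for local stabilization by dynamic controllers. The least number of edges is $n$ in the plane and $9n/7+O(1)$ in space, against the Maxwell counts $2n-3$ and $3n-6$. For $d\ge4$ it is $dn-O(d^2)$.

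## I. Introduction

Many formation controllers share one architecture. Each edge of a graph turns the relative position of two agents into a force, and the two agents apply it with opposite signs. Gradient distance laws [2], [3] and passivity-based designs [4] have this form. When no common orientation is available, the usual hypothesis is that the graph is rigid, and this remains so in recent general treatments of distance-based control [5]. Rigidity costs at least $2n-3$ edges in the plane and $3n-6$ in space.

Yue and Zelazo [1] recently proposed treating the equilibrium edge forces as a design variable. These forces only have to balance at each agent, so they may lie anywhere in the kernel of the incidence map. The controller of [1] pushes along the edges, and therefore reaches only the self-stresses in that kernel. It assumes infinitesimal rigidity, converges locally, and generally couples different edges in order to keep a nonzero force.

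However, the kernel also contains forces that are oblique to their edges, and every cycle supports them. Such a force ties together the orientations of the edges that carry it. This suggests that equilibrium forces might do the work usually assigned to rigidity.

In this paper, we study that possibility for generic targets and smooth, decoupled, rotation-equivariant edge controllers. Stabilization means local exponential stability of a closed-loop equilibrium, controller states included, up to rigid motions. There are three contributions.

First, we settle the planar case: stabilization is possible exactly on 2-connected graphs. A generic balanced force can be prescribed along with the shape. Memoryless controllers suffice locally (Theorem 1), and one dynamic edge gives almost global convergence, with the correct handedness (Theorem 2).

Second, every 3-connected graph admits local stabilization in $\mathbb R^3$ (Theorem 3). On a nonrigid graph in $\mathbb R^3$, both controller memory and oblique equilibrium forces are necessary.

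Third, we find the least number $m_d(n)$ of edges in every dimension, up to an additive term independent of $n$ (Theorem 4):
$$
m_2(n)=n,\qquad m_3(n)=\tfrac97n+O(1),\qquad m_d(n)=dn-O(d^2)\quad(d\ge4).
$$
The lower bounds hold for controllers of any finite order. Our gains are computed offline from the whole target, and we do not claim that the controllers are passive.

The closest earlier designs avoid rigidity by leaving this architecture. Complex Laplacian control [6] handles planar formations on 2-rooted graphs, with weights that need not agree at the two ends of an edge. We borrow its idea of placing the shape in the kernel of a complex Laplacian, but our Laplacian must be symmetric, which excludes its stabilization by row scaling. Zhao, Wu and García de Marina [7] obtain almost global planar convergence even on trees, by coupling the phase variables of different edges. Affine formation control [8] uses stresses along the edges and, on undirected graphs, needs universal rigidity. Symmetry constraints [9] and classical prestress [10] save edges at special configurations. Transverse pair forces also appear in odd elasticity [11]. To our knowledge, the graph conditions and edge counts above are new for decoupled edge controllers.

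Section II collects the results we use. Section III states the problem and derives necessary conditions. Sections IV and V construct controllers in the plane and in space. Section VI proves the edge counts, and Section VII concludes.

*Notations.* The graph $\mathcal G$ is simple and connected, with $n\ge d+1$ vertices, $m$ oriented edges and incidence matrix $E$. Put $\bar E=E\otimes I_d$. A configuration $p\in\mathbb R^{dn}$ has edge vectors $z=\bar E^\top p$, and is *centered* if $\sum_ip_i=0$. The symbol $\top$ never includes complex conjugation. A statement holds *generically* if it holds outside a proper real algebraic subset, which may depend on $\mathcal G$ and $d$.

## II. Preliminaries

### A. Graph Rigidity and Balanced Forces

The rigidity matrix $R_{\mathcal G}(p)$ is the Jacobian of $p\mapsto(\frac12\|z_k\|^2)_k$. The graph is *rigid* in $\mathbb R^d$ if this matrix generically has rank $dn-\binom{d+1}2$, the Maxwell count [12]. A *self-stress* is an element of $\ker R_{\mathcal G}(p)^\top$.

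A force $f=(f_k)\in\mathbb R^{dm}$ is *balanced* if $\bar Ef=0$. A *pair* is an element $(p,f)$ of $\mathbb R^{dn}\times\ker\bar E$. For a given pair, edge $k$ is *radial* if $f_k=\omega_kz_k$ for some real $\omega_k$, possibly zero. Otherwise it is *oblique*.

### B. Connectivity and Decentralized Stabilization

We use three published results.

**(R1)** [13] If $\mathcal G$ is 2-connected, its vertices can be numbered so that any chosen edge is $\{1,n\}$ and every other vertex has both a lower and a higher neighbor.

**(R2)** [14] Every minimally 3-connected graph is obtained from $K_4$, through 3-connected graphs, by the following operations:

- (O1) subdivide an edge, and join the new vertex to a vertex that is not an end of that edge;
- (O2) subdivide two distinct edges, and join the two new vertices;
- (O3) add a vertex joined to three distinct vertices.

**(R3)** [15] Consider a real linear plant $\dot x=Ax+\sum_kB_ku_k$ with outputs $e_k=C_kx$. A *fixed mode* is an eigenvalue of $A+\sum_kB_kK_kC_k$ for every choice of constant gains $K_k$. The plant can be stabilized by separate linear dynamic compensators $e_k\mapsto u_k$ if and only if every fixed mode has negative real part.

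## III. Problem Formulation and Necessary Conditions

### A. Decoupled Edge Controllers

The closed loop is
$$
\dot p=-\bar Ey,\qquad \dot\xi_k=F_k(\xi_k,z_k),\qquad y_k=H_k(\xi_k,z_k),\qquad k=1,\dots,m. \tag{1}
$$
Each $\xi_k$ lies in a finite-dimensional manifold with a smooth action of $SO(d)$. The maps $F_k,H_k$ are smooth, at least near the target, and *equivariant*: rotating $(\xi_k,z_k)$ rotates $\dot\xi_k$ and $y_k$. This expresses the absence of a reference direction, while allowing a common handedness. A controller is *memoryless* if it has no state.

**Definition 1.** The controllers *stabilize* the pair $(p^\star,f)$ if (1) has an equilibrium $(p^\star,\xi^\star)$ with $y=f$ whose orbit $\mathcal X_\star$ under translations and proper rotations is locally exponentially stable. The graph is *$d$-stabilizable* if, for generic $p^\star\in\mathbb R^{dn}$, some pair $(p^\star,f)$ can be stabilized.

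The centroid is conserved, so we work with centered configurations. Near an affinely spanning $p^\star$, rotations act freely, and $\mathcal X_\star$ is a single equilibrium of the quotient system. Stabilization is therefore equivalent to the Jacobian being Hurwitz modulo infinitesimal rotations. In that case, the kernel of the Jacobian has dimension $\binom d2$, and every equilibrium near $(p^\star,\xi^\star)$ lies in $\mathcal X_\star$.

**Problem 1.** Find conditions for $d$-stabilizability, construct the controllers, and determine the least number $m_d(n)$ of edges of a $d$-stabilizable graph on $n$ vertices.

### B. Obstructions from Edgewise Rotations

Each controller in (1) can be rotated separately. Hence, if $Q_k\in SO(d)$ and $p$ satisfy
$$
z_k=Q_kz_k^\star\ \text{ for all }k,\qquad (Q_kf_k)_k\in\ker\bar E, \tag{2}
$$
then $(p,(Q_k\xi_k^\star)_k)$ is also an equilibrium.

**Proposition 1 (Graph obstructions).** Let $p^\star$ be generic, and suppose that $(p^\star,f)$ is stabilized for some $f$. Let $U$ be the set of ends of oblique edges, and $K_U$ the complete graph on $U$. Then:

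i) $\mathcal G$ is 2-connected;

ii) $\mathcal G^+=\mathcal G\cup K_U$ is rigid in $\mathbb R^d$.

*Proof.* i) Suppose that $v$ is a cut vertex, and let $S$ be a component of $\mathcal G-v$. The forces on the edges meeting $S$ balance at each vertex of $S$. Their resultant is zero, so they also balance at $v$. Rotating $S$ and these edges slightly about $p_v^\star$ satisfies (2) and changes the shape, a contradiction.

ii) Write $f_k=\omega_kz_k^\star$ on the radial edges, and put $\omega_k=0$ elsewhere. The oblique edges contribute to $\bar Ef$ a load supported on $U$. This load equals $-R_{\mathcal G}(p^\star)^\top\omega$, so it is orthogonal to all infinitesimal rigid motions. A generic complete framework has no other infinitesimal motions, so the load equals $R_{K_U}(p^\star)^\top\omega'$ for some $\omega'$. Thus $\omega+\omega'$ is a self-stress of $\mathcal G^+$.

Generic self-stresses persist along flexes, as in [16]. Indeed, by the constant rank theorem, the nearby configurations with the same $\mathcal G^+$-edge lengths as $p^\star$ form a manifold. On this manifold the range of $R_{\mathcal G^+}(p)$ is constant, being the tangent space of the local image of the length map at one point.

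If $\mathcal G^+$ is not rigid, the manifold contains noncongruent configurations $p$ arbitrarily near $p^\star$. After a small rigid motion, $p=p^\star$ on $U$. Then $\omega+\omega'$ is still a self-stress, and the load produced by $\omega'$ is unchanged. So (2) holds with $Q_k=I$ on the oblique edges and small rotations on the radial edges, a contradiction. ∎

In particular, **if all equilibrium forces are radial, then $\mathcal G$ must be rigid.** This covers all controllers whose forces vanish at the target, and all gradient laws of pair potentials. For $d\ge3$ it also covers all memoryless controllers, because $H_k(z)$ must be fixed by every rotation that fixes $z$.

## IV. Constructive Controller Synthesis in the Plane

### A. Symmetric Laplacians of Balanced Forces

For real or complex vectors $x$ and $\phi\in\ker E$, with no entry of $E^\top x$ zero, define
$$
L(x,\phi)=E\operatorname{diag}\bigl(\phi_k/(E^\top x)_k\bigr)E^\top .
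$$
This matrix is symmetric and annihilates $\mathbf 1$ and $x$. We restrict it to $\mathcal H=\{v:\mathbf 1^\top v=0\}$. The next proof starts from a one-dimensional rubber-band construction, as in [17].

**Lemma 1 (Generic spectrum).** Let $\mathcal G$ be 2-connected and let $b$ be a column of $E$. For generic real or complex $(x,\phi)$, the matrix $L(x,\phi)$ has $n-1$ distinct eigenvalues on $\mathcal H$, and $(L(x,\phi),b)$ is controllable on $\mathcal H$. Some real $(q,\sigma)$ has these properties and also satisfies $L(q,\sigma)\succeq0$.

*Proof.* Both properties amount to the nonvanishing of rational functions, so it suffices to construct $(q,\sigma)$.

Apply (R1) to the edge of $b$, and orient all edges upward. Every edge other than $\{1,n\}$ lies on an increasing path from $1$ to $n$. Close one such path for each edge through $\{1,n\}$, and add the resulting unit circulations. This gives $\sigma\in\ker E$, positive on every edge except $\{1,n\}$.

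Put $q_j=\epsilon^{n-j}$ with $\epsilon>0$ small, and $L=L(q,\sigma)$. The weight of $\{1,n\}$ is negative and bounded. Every other edge $\{i,j\}$ with $i<j$ has positive weight of order $\epsilon^{j-n}$. Modulo $\mathbf 1$ and $q$, every vector can be taken to vanish at $1$ and $n$. Hence $L\succeq0$.

For $2\le j\le n-1$, the subgraph induced on $\{1,\dots,j\}$ is connected. Its contribution to $L$ has range
$$
\mathcal H_j=\{v\in\mathcal H: v_i=0\text{ for }i>j\},
$$
and its nonzero eigenvalues are at least $c\,\epsilon^{j-n}$ for some fixed $c>0$. The remaining edges contribute a matrix of norm $O(\epsilon^{j+1-n})$. By the standard perturbation bounds for symmetric matrices, the $j-1$ largest eigenvalues of $L$ are separated from the rest. The span of their eigenvectors tends to $\mathcal H_j$ as $\epsilon\to0$.

Thus the eigenvalues on $\mathcal H$ are distinct, and the $(j-1)$-th eigenline tends to the line of
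$$
(1,\dots,1,\,1-j,\,0,\dots,0)^\top,
$$
with $1-j$ in position $j$. The first and last entries of this vector differ. The same is true of the remaining eigenvector, which is $q$ after centering. So no eigenvector is orthogonal to $b$ for small $\epsilon$, which proves controllability. ∎

### B. Memoryless Controllers and Local Convergence

Identify $\mathbb R^2$ with $\mathbb C$, and put $\omega_k=f_k/z_k^\star\in\mathbb C$.

**Theorem 1 (Memoryless planar synthesis).** Let $\mathcal G$ be 2-connected. For a generic planar pair $(p^\star,f)$, there are constants $\kappa_k\in\mathbb C$ such that the controllers
$$
y_k=\bigl(\omega_k+\kappa_k(|z_k|^2-|z_k^\star|^2)\bigr)z_k \tag{3}
$$
stabilize $(p^\star,f)$.

The idea is to make the horizontal motion fast, with one soft mode. That mode carries the same scalar measurement to every edge, and the edges feed it into the vertical motion.

*Proof.* *Step 1 (linearization).* Write $p^\star=X+\mathrm iY$, $f=\phi+\mathrm i\psi$ and $\delta p=u+\mathrm iv$. Put $x=E^\top X$ and
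$$
T=\operatorname{diag}\bigl((E^\top Y)_k/x_k\bigr),\qquad \rho=E^\top u+TE^\top v .
$$
Then $\delta|z_k|^2=2x_k\rho_k$ and $\delta z_k=\rho_k+\mathrm iz_k^\star(E^\top v)_k/x_k$. Therefore
$$
\delta y_k=g_k\rho_k+\mathrm if_k(E^\top v)_k/x_k,\qquad g_k=\omega_k+2\kappa_kx_kz_k^\star ,
$$
and $g_k\in\mathbb C$ can be chosen freely.

Take $(q,\sigma)$ from Lemma 1, with $q$ centered. Put $w_k=\sigma_k/(E^\top q)_k$ and $W_\epsilon=\operatorname{diag}(w_k+\epsilon)$. Choose $g_k=\gamma(w_k+\epsilon)+\mathrm i\epsilon\beta_k$, with $\gamma,\epsilon>0$ and $\beta\in\mathbb R^m$. The linearization on $\mathcal H\times\mathcal H$ is
$$
\dot u=-\gamma EW_\epsilon\rho+L(X,\psi)v,\qquad
\dot v=-L(X,\phi)v-\epsilon E\operatorname{diag}(\beta)\rho . \tag{4}
$$

*Step 2 (two limits).* The matrix $M_\epsilon=EW_\epsilon E^\top=L(q,\sigma)+\epsilon EE^\top$ is positive definite on $\mathcal H$. As $\gamma\to\infty$, the real parts of $n-1$ eigenvalues of (4) therefore tend to $-\infty$. The other eigenvalues tend to those of the reduced matrix $A_\epsilon$, obtained by substituting
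$$
u=-M_\epsilon^{-1}EW_\epsilon TE^\top v
$$
in the second equation [18, Ch. 2].

On $\mathcal H$, the kernel of $L(q,\sigma)$ is spanned by $q$. Hence $\epsilon M_\epsilon^{-1}\to qq^\top/\|E^\top q\|^2$ as $\epsilon\to0$. Using $W_0E^\top q=\sigma$, we obtain
$$
A_\epsilon\to A_0=-L(X,\phi)+\ell h^\top,\qquad
\ell=\frac{E\operatorname{diag}(\beta)E^\top q}{\|E^\top q\|^2},\qquad
h=ET\sigma=L(X,\sigma)Y .
$$
No entry of $E^\top q$ vanishes, so $\ell$ can be any vector of $\mathcal H$.

*Step 3 (pole placement).* For generic $X$, the matrix $L(X,\sigma)$ has rank $n-2$, because it does at $X=q$. Thus $h$ ranges over $\{\mathbf 1,X\}^\perp$ as $Y$ varies. By Lemma 1, $L(X,\phi)$ generically has simple spectrum on that subspace. So $(h^\top,L(X,\phi))$ is observable there for generic $(X,Y,\phi)$.

Choose $\ell\in\{\mathbf 1,X\}^\perp$ so that $A_0$ is Hurwitz on this subspace. Then take $\epsilon$ small, and finally $\gamma$ large. System (4) has $2n-3$ eigenvalues with negative real part. The remaining one is the zero eigenvalue of the rotation. ∎

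### C. One Dynamic Edge and Almost Global Convergence

Fix any edge $k_0$, and consider
$$
\begin{aligned}
y_k&=\omega_kz_k\qquad(k\ne k_0),\\
y_{k_0}&=\omega_{k_0}z_{k_0}+K(s)z_{k_0}+\epsilon\kappa\,
\frac{|z_{k_0}|^2-|z^\star_{k_0}|^2}{|z_{k_0}|^2+|z^\star_{k_0}|^2}\,z_{k_0}.
\end{aligned} \tag{5}
$$
Here $K(s)$ is a complex linear filter with state $\xi$. Rotations act on $\xi$ by scalar multiplication, so (5) is equivariant.

**Theorem 2 (Almost global planar synthesis).** Let $\mathcal G$ be 2-connected and $(p^\star,f)$ a generic planar pair. There are a proper stable filter $K$ with $K(0)=0$ and a constant $\kappa\in\mathbb C$ such that (5) stabilizes $(p^\star,f)$ for all sufficiently small $\epsilon>0$. Moreover, outside an immersed submanifold of initial states $(p(0),\xi(0))$ of real codimension two, every solution converges exponentially to a point of $\mathcal X_\star$.

*Proof.* *Step 1 (the filter).* Let $L=L(p^\star,f)$, and let $b$ be column $k_0$ of $E$. By Lemma 1 and symmetry, $(-L,b,b^\top)$ is controllable and observable on $\mathcal H$. Thus
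$$
b^\top(sI+L)^{-1}b=\frac{N(s)}{sD(s)},
$$
where $D$ is monic of degree $n-2$, $\deg N\le n-2$, and $N$ and $sD$ are coprime.

We use the interpolation approach to stable compensation [19], which has no sign obstruction over $\mathbb C$. Put $\lambda=1/(s+1)$. Then
$$
\hat D=\lambda^{n-2}D(s),\qquad \hat N=\lambda^{n-1}N(s)
$$
are polynomials in $\lambda$ without a common zero, since $\hat D(0)=1$. Interpolating a local logarithm of $\hat D$ at the zeros of $\hat N$, with multiplicities, gives a polynomial $P$ for which $(e^P-\hat D)/\hat N$ is entire. If $\hat A$ is a sufficiently long Taylor polynomial of this function, then $\hat D+\hat N\hat A$ has no zero in $|\lambda|\le1$.

Set $K(s)=s\lambda\hat A(\lambda)$, realized with $r$ states and all poles at $-1$. For $\epsilon=0$, the closed loop is linear, with characteristic polynomial
$$
(s+1)^r(sD+NK)=s\,(s+1)^{r+n-2}(\hat D+\hat N\hat A).
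$$
It has a simple zero eigenvalue, and all its other eigenvalues have negative real part. The null vector is $(p^\star,\xi^\star)$, where $\xi^\star$ is the steady state of the filter for the input $z^\star_{k_0}$.

*Step 2 (modal coordinates).* Write the state as $a(p^\star,\xi^\star)+\eta$, with $a\in\mathbb C$ and $\eta$ in the stable subspace. An extra force $w$ on edge $k_0$ gives $\dot a=\beta w$ for a constant $\beta$. We have $\beta\ne0$, because the transfer function $-N/(sD+NK)$ from $w$ to $z_{k_0}$ has a pole at zero.

Choose $\kappa=-1/(\beta z_{k_0}^\star)$, and put $\zeta=z_{k_0}/z^\star_{k_0}=a+c\eta$, where $c$ is a linear functional. The closed loop becomes
$$
\dot a=-\epsilon\tau\zeta,\qquad \dot\eta=A_s\eta-\epsilon\tau\zeta\,b_s,\qquad
\tau=\frac{|\zeta|^2-1}{|\zeta|^2+1}, \tag{6}
$$
with $A_s$ Hurwitz. Since $|\tau|\le1$, solutions exist for all time. Choose a Hermitian norm such that $\operatorname{Re}\langle\eta,A_s\eta\rangle\le-\mu\|\eta\|^2$ with $\mu>0$, scaled so that $|c\eta|\le\frac12\|\eta\|$. Below, $C$ is a large constant independent of $\epsilon$, and $D^+$ is the upper right derivative.

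*Step 3 (an invariant cone).* On the cone $\mathcal K=\{a\ne0,\ \|\eta\|\le|a|\}$, put $\varrho=\log|a|$ and $\nu=\eta/a$. Then
$$
\dot\varrho=-\epsilon\tau\operatorname{Re}(1+c\nu),\qquad
\dot\nu=A_s\nu-\epsilon\tau(1+c\nu)(b_s-\nu).
$$
Since $\tau=\tanh(\varrho+\log|1+c\nu|)$, we have $|\tau-\tanh\varrho|\le\|\nu\|$. Hence
$$
\begin{aligned}
D^+|\varrho|&\le-\epsilon\tanh|\varrho|+C\epsilon\|\nu\|,\\
D^+\|\nu\|&\le-\mu\|\nu\|+C\epsilon(\tanh|\varrho|+\|\nu\|).
\end{aligned}
$$
For small $\epsilon$, the second bound is negative at $\|\nu\|=1$. As $\dot\varrho$ is bounded, $\mathcal K$ is forward invariant. The function $V=|\varrho|+\|\nu\|/(2C)$ satisfies
$$
D^+V\le-\frac\epsilon2\tanh|\varrho|-\frac{\mu}{4C}\|\nu\| .
$$
So $V$ decays exponentially, uniformly on each sublevel set. This proves exponential stability of the circle $\{|a|=1,\ \eta=0\}$, which is the centered part of $\mathcal X_\star$. Since $\dot a$ also decays exponentially, every solution that meets $\mathcal K$ converges to one point of this circle.

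*Step 4 (the exceptional set).* Outside $\mathcal K$ we have $|a|\le\|\eta\|$, so $D^+\|\eta\|\le(-\mu+C\epsilon)\|\eta\|$. A solution that never meets $\mathcal K$ therefore tends to the origin. The linearization of (6) there is complex linear. It has one eigenvalue $\epsilon+O(\epsilon^2)$, and the others have negative real part. The origin is thus hyperbolic, and its stable manifold has real codimension two. ∎

Together with Proposition 1, either theorem gives the planar characterization.

**Corollary 1.** A graph is 2-stabilizable if and only if it is 2-connected.

**Example 1.** Take the flexible four-cycle with edge vectors $1+\mathrm i,\ 1,\ 1-\mathrm i,\ -3$, and let every $f_k=1$. On $\mathcal H$,
$$
\det(sI+L)=s(s+\tfrac43)(s+2).
$$
The left null vector $p^{\star\top}$ satisfies $p^{\star\top}b=z^\star_{k_0}\neq0$, so Steps 2–4 apply with $K=0$. Four memoryless edges assemble this trapezoid from almost every initial configuration.

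## V. Constructive Controller Synthesis in Space

In $\mathbb R^3$, an edge vector does not single out a transverse direction. An oblique edge must therefore store a frame of its own. We first find a condition under which force balance can align these frames, and then verify it for 3-connected graphs.

### A. Force Rigidity and Stabilization

Fix a pair $(p,f)$ in $\mathbb R^3$ whose points are distinct and affinely spanning. Assign a variable $\theta_k\in\mathbb R^3$ to each oblique edge and $\theta_k\in\mathbb R$ to each radial edge. With $\delta z=\bar E^\top\delta p$, define
$$
\begin{array}{lll}
e_k=\delta z_k-\theta_k\times z_k,\quad&\delta f_k=\theta_k\times f_k&\text{(oblique)},\\[2pt]
e_k=\langle z_k,\delta z_k\rangle,&\delta f_k=\omega_k\delta z_k+\theta_kz_k\quad&\text{(radial)}.
\end{array} \tag{7}
$$
A *flex* is an element of the kernel of $\Phi(\delta p,\theta)=(\bar E\,\delta f,\,e)$. An infinitesimal rigid motion with angular velocity $\vartheta$ gives a *trivial* flex, with $\theta_k=\vartheta$ on oblique edges and $\theta_k=0$ on radial edges.

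**Definition 2.** The pair $(p,f)$ is *force-rigid* if:

i) every flex is trivial;

ii) whenever $\delta z_k=0$ on all oblique edges and $\langle z_k,\delta z_k\rangle=0$ on all radial edges, $\delta p$ is a translation.

Condition ii) is automatic when all edges are oblique.

**Proposition 2 (Realization).** Every force-rigid pair $(p^\star,f)$ can be stabilized.

*Proof.* *Step 1 (controller structure).* Give each oblique edge a state $Q_k\in SO(3)$, on which rotations act from the left. With $[w]_\times x=w\times x$, set
$$
\dot Q_k=Q_k[w_k]_\times,\qquad y_k=Q_k(f_k+v_k),\qquad e_k=Q_k^\top z_k-z_k^\star .
$$
On each radial edge, use a rotation-invariant scalar state and set
$$
\dot\theta_k=w_k,\qquad y_k=(\omega_k+\theta_k+v_k)z_k,\qquad e_k=\tfrac12(\|z_k\|^2-\|z_k^\star\|^2).
$$
Each $e_k$ is rotation invariant. Hence any linear dynamic compensator $e_k\mapsto(v_k,w_k)$ yields a controller of the form (1).

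Linearize at the target, writing $Q_k\approx I+[\theta_k]_\times$. We obtain the plant
$$
\delta\dot p=-\bar E(\delta f+Jv),\qquad\dot\theta=w, \tag{8}
$$
with $\delta f$ and the output $e$ given by (7). The matrix $J$ is block diagonal, with block $I_3$ for an oblique edge and $z_k^\star$ for a radial edge.

For centered $\delta p$, the trivial flexes form a three-dimensional space $\mathcal T$ of unobservable equilibria. So (8) descends to the quotient by $\mathcal T$. By (R3), it suffices to show that this quotient has no fixed mode.

*Step 2 (nonzero modes).* Take $w=0$ and $v=\gamma e$. The closed-loop matrix is block triangular, with diagonal blocks $-\gamma\bar EJJ^\top\bar E^\top+O(1)$ and $0$. By ii), $\bar EJJ^\top\bar E^\top$ is positive definite on centered vectors. So any given $s\ne0$ fails to be an eigenvalue for large $\gamma$.

*Step 3 (the range of $\Phi$).* On centered vectors, $\Phi$ is a square map with kernel $\mathcal T$. Its range thus has codimension three. Let $\mathcal W$ consist of the vectors $(\bar Ev,e)$ with $v$ and $e$ supported on the oblique edges. We claim that $\mathcal W+\operatorname{range}\Phi$ is the whole codomain.

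Suppose that $(q,\mu)$, with $q$ centered, is orthogonal to both subspaces. Orthogonality to $\mathcal W$ gives $(\bar E^\top q)_k=0$ and $\mu_k=0$ on oblique edges. Varying $\theta_k$ gives $\langle z_k^\star,(\bar E^\top q)_k\rangle=0$ on radial edges. Hence $q=0$ by ii). Varying $\delta p$ now shows that $\mu$ is a self-stress on the radial edges. Then $(\delta p,\theta)=(0,\mu)$ is a flex, so $\mu=0$ by i). This proves the claim.

*Step 4 (the zero mode).* By Step 3, we can choose $3\times3$ matrices $P_k,V_k$ on the oblique edges such that
$$
\Psi\vartheta:=\bigl(-(\vartheta\times p_i^\star)_i-\bar EV\vartheta,\ P\vartheta\bigr)\notin\operatorname{range}\Phi
\qquad\text{for all }\vartheta\ne0 .
$$
Here $P$ and $V$ stack these matrices, with zero blocks on radial edges. The condition is open, so we may take every $P_k$ invertible.

Apply the static feedback $w_k=P_k^{-1}e_k$, $v_k=V_kw_k$ on oblique edges, and $w_k=e_k$, $v_k=0$ on radial edges. Suppose that the velocity (8) at a state $x$ is the trivial flex with angular velocity $\vartheta$. Then $e=P\vartheta$ and $Jv=V\vartheta$, so $\Phi x=\Psi\vartheta$. This forces $\vartheta=0$ and $x\in\mathcal T$. Zero is therefore not an eigenvalue on the quotient. ∎

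### B. Generic Pairs on 3-Connected Graphs

**Theorem 3 (Spatial synthesis).** Let $\mathcal G$ be minimally 3-connected. A generic pair $(p^\star,f)$ in $\mathbb R^3$ has only oblique edges and is force-rigid, so it can be stabilized. Consequently, every 3-connected graph is 3-stabilizable.

*Proof.* For the last assertion, take a minimally 3-connected spanning subgraph and set the other edge outputs to zero. We prove the first.

In a 3-connected graph, deleting two edges leaves a connected graph. So the forces on any two edges can be prescribed freely within $\ker\bar E$. In particular, all edges of a generic pair are oblique.

On an oblique edge, $(\delta z_k,\delta f_k)=(\theta_k\times z_k,\theta_k\times f_k)$ for some $\theta_k$, necessarily unique, if and only if
$$
\langle z_k,\delta z_k\rangle=0,\qquad
\langle f_k,\delta f_k\rangle=0,\qquad
\langle z_k,\delta f_k\rangle+\langle f_k,\delta z_k\rangle=0. \tag{9}
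$$
Regard (9) as a system for $(\delta p,\delta f)\in\mathbb R^{3n}\times\ker\bar E$. Its coefficients are linear in $(p,f)$. It thus suffices to find one pair for which the solution space has dimension at most six. We use induction along (R2).

*Step 1 (three edges at a vertex).* Suppose that three edges leave a vertex with independent vectors $a_1,a_2,a_3$. For generic forces $g_1,g_2,g_3$ with zero sum, the vectors $a_i\times g_i$ are independent. To see this, take $g_i=a_{i+1}-a_i$, with indices modulo three.

If $\delta a_i=0$ for all $i$, then (9) makes $\delta g_i$ a multiple of $a_i\times g_i$. Balance then gives $\delta g_i=0$.

For $K_4$, the first equations in (9) make $\delta p$ an infinitesimal rigid motion. Subtract the corresponding trivial solution and apply this observation at each vertex. This proves the base case.

*Step 2 (small forces on new edges).* Start from a generic pair $(p,f)$ on the old graph. In (O1) and (O2), put each new vertex at the midpoint of the edge it subdivides, as in the classical edge-split argument [20]. In (O3), place the new vertex generically.

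For $\epsilon\ne0$, the balanced forces on the new graph can be written uniquely as $f+\epsilon\Gamma g$. Here $f$ is copied to both halves of each subdivided edge, and $\epsilon g$ lists the forces on the new edges, with zero sum in (O3). The fixed linear map $\Gamma$ routes these forces through the rest of the graph. Write variations as $\delta f+\epsilon\Gamma\delta g$.

On each new edge, divide the second equation of (9) by $\epsilon^2$ and the third by $\epsilon$. This gives (9) with $g,\delta g$ in place of $f,\delta f$. The forces on the two halves of a subdivided edge $k$ differ by $\pm\epsilon g$. Replace one of their two second equations by the difference divided by $\epsilon$, which tends to
$$
\langle f_k,\delta g\rangle+\langle g,\delta f_k\rangle=0. \tag{10}
$$
The rescaled system has a limit as $\epsilon\to0$. By semicontinuity of rank, it suffices to show that the limit system has only the six-dimensional space of trivial solutions.

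*Step 3 (the limit system).* Adding the first equations on the two halves of a subdivided edge, and likewise the third, recovers (9) for that edge. By induction, after subtracting a trivial solution, we may assume that $\delta f=0$ and that all old vertices are fixed. The midpoint of edge $k$ can then move only along $\tau_k=z_k\times f_k$, and (10) gives $\delta g\perp f_k$.

In (O1), let $h$ be the new edge. The vectors $z_k,f_k,z_h$ are generically independent. The velocity of the midpoint is orthogonal to all three, so it vanishes. Then $\delta g$ is orthogonal to $g,z_h,f_k$, and choosing $g=z_k$ gives $\delta g=0$.

In (O2), let $k,l$ be the subdivided edges and $h$ the new edge. The vector $\delta g$ is orthogonal to $g,f_k,f_l$, so it vanishes for generic $g$. Next, $\delta z_h$ lies in $\operatorname{span}(\tau_k,\tau_l)$ and is orthogonal to $z_h$ and $g$. The edge $z_h$ is not parallel to $z_k$, even when $k$ and $l$ are adjacent. So for generic $f_k,f_l$, the vectors $\tau_k,\tau_l$ are independent and $\langle\tau_k,z_h\rangle\ne0$. Only one line in their span is orthogonal to $z_h$, and a generic $g$ is not orthogonal to that line. Hence $\delta z_h=0$, and both midpoints are fixed.

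In (O3), the three length equations fix the new vertex, and Step 1 gives $\delta g=0$. ∎

## VI. The Least Number of Edges

Cubic 3-connected graphs have $3n/2$ edges, about half the Maxwell count. Mixing radial and oblique edges lowers this to the optimal ratio.

**Theorem 4 (Edge counts).** For controllers (1) and stabilization in the sense of Definition 1:

i) $m_2(n)=n$ for $n\ge3$;

ii) $\dfrac{9n-8}{7}\le m_3(n)\le\dfrac{9n+72}{7}$ for $n\ge21$;

iii) $dn-4d^2\le m_d(n)\le dn-\binom{d+1}2$ for $d\ge4$ and $n\ge d+1$.

*Proof.* Part i) follows from Corollary 1, with equality for a cycle. For the upper bound in iii), use the gradient law on a minimally rigid graph. Its Jacobian is $-R_{\mathcal G}(p^\star)^\top R_{\mathcal G}(p^\star)$.

*Step 1 (counting null vectors).* Let $d\ge3$, and suppose that $(p^\star,f)$ is stabilized, with $p^\star$ generic and $m_o$ oblique edges. For each edge we choose a space $\Lambda_k$ of variations $(\delta\xi_k,\delta z_k)$ annihilated by the linearization of $F_k$.

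For a radial edge, take the whole kernel, which has dimension at least $d$. For an oblique edge, take the tangent space to the rotation orbit of $(\xi_k^\star,z_k^\star)$. This orbit maps onto the orbit of the two independent vectors $(z_k^\star,f_k)$, so $\dim\Lambda_k\ge2d-3$.

An element of $\Lambda=\prod_k\Lambda_k$ gives a null vector of the centered Jacobian when $\delta z\in\operatorname{range}\bar E^\top$ and $\bar E\delta y=0$. The first requirement imposes $d(m-n+1)$ linear conditions. The second imposes the $d(n-1)$ conditions $\langle q,\bar E\delta y\rangle=0$, with $q\in\mathbb R^{dn}$ taken modulo translations. Suppose that the conditions for $\rho$ independent vectors $q$ hold identically on $\Lambda$. Since the kernel of the Jacobian has dimension $\binom d2$,
$$
(d-3)\,m_o+\rho\le\binom d2 . \tag{11}
$$

*Step 2 (lower bound for $d\ge4$).* By (11), the set $U$ of Proposition 1 satisfies $|U|\le d(d-1)/(d-3)\le3d$. Adding $K_U$ raises the rank of the rigidity matrix by at most $d|U|\le3d^2$. Since $\mathcal G\cup K_U$ is rigid,
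$$
m\ge dn-\tbinom{d+1}2-3d^2\ge dn-4d^2 .
$$

*Step 3 (lower bound for $d=3$).* Put $c=m-n$, and let $\mathcal V_2$ be the set of vertices of degree two. All degrees are at least two, so counting degrees gives $|\mathcal V_2|\ge n-2c$.

A rigid graph in $\mathbb R^3$ with at least four vertices has no vertex of degree two. By Proposition 1, each vertex of $\mathcal V_2$ therefore meets an oblique edge. Its two edges carry the same nonzero force, up to sign.

Call a vertex set $S$ *exceptional* in either of two cases: it is a single vertex of $\mathcal V_2$ with two oblique edges, or it consists of two vertices of $\mathcal V_2$ joined by a radial edge. These sets are disjoint. Exactly two edges $k,l$ leave such a set, both are oblique, and $f_k=\pm f_l$. For $q=\mathbf 1_S\otimes f_k$,
$$
\langle q,\bar E\delta y\rangle=\pm\langle f_k,\delta y_k\rangle\pm\langle f_l,\delta y_l\rangle=0\qquad\text{on }\Lambda,
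$$
because rotations preserve the magnitudes of forces. Four exceptional sets cover at most $8<n$ vertices, so their vectors $q$ would be independent modulo translations. By (11), there are at most three exceptional sets.

It follows that the number $s$ of radial edges meeting $\mathcal V_2$ is at least $|\mathcal V_2|-3$. Each of these edges has an end that meets no other radial edge. They thus form a forest, and their directions vary independently with $p^\star$ over a variety of dimension $2s$.

These directions are also those of the nonzero forces $f_k$. So they lie in the image of a rational map from the projective space of $\ker\bar E$, whose dimension is $3c+2$. There are finitely many forests, and $p^\star$ is generic, so $2s\le3c+2$. Altogether,
$$
2(n-2c-3)\le3c+2,
$$
which is $7m\ge9n-8$.

*Step 4 (a graph with $7t$ vertices and $9t$ edges).* For $t\ge3$, let $\mathcal G_t'$ consist of three rings $(a_{ij})_{i\in\mathbb Z_t}$, $j=1,2,3$, and $t$ hubs $o_i$, where $o_i$ is joined to $a_{i1},a_{i2},a_{i3}$.

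This cubic graph is 3-connected. Indeed, deleting two vertices leaves one ring intact, and every remaining hub is adjacent to it. Each remaining $a_{ij}$ reaches a hub through one of the three disjoint routes $o_i$ and $a_{i\pm1,j}\,o_{i\pm1}$. Being cubic, $\mathcal G'_t$ is minimally 3-connected, so Theorem 3 applies to it.

Obtain $\mathcal G_t$ by subdividing each ring edge $a_{ij}a_{i+1,j}$ with a vertex $b_{ij}$. This graph has $7t$ vertices and $9t$ edges. For a generic configuration $p$, put $r_{ij}=p_{b_{ij}}-p_{a_{ij}}$. Given $F\in\mathbb R^3$, decompose it for each $i$ as
$$
F=f_{i1}+f_{i2}+f_{i3},\qquad f_{ij}=\omega_{ij}r_{ij}.
$$
Put the force $f_{ij}$ on both halves of the corresponding ring edge, oriented by increasing $i$. Put $f_{ij}-f_{i-1,j}$ on the edge from $o_i$ to $a_{ij}$. The resulting force $f$ is balanced, and the edges $a_{ij}b_{ij}$ are radial.

Forgetting the vertices $b_{ij}$ defines a rational map from $(p,F)$ to pairs $(p',f')$ on $\mathcal G'_t$. Its image contains every pair whose ring forces $f'_{i1},f'_{i2},f'_{i3}$ are independent for all $i$. To see this, take $r_{ij}=f'_{ij}$ and $F=\sum_jf'_{ij}$, which does not depend on $i$ by balance. Such pairs form a nonempty open set. Hence, for generic $(p,F)$, the pair $(p',f')$ is force-rigid and has only oblique edges. Then $\omega_{ij}\ne0$, and all edges of $\mathcal G_t$ other than the $a_{ij}b_{ij}$ are oblique.

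*Step 5 (force rigidity of $\mathcal G_t$).* Consider a flex. Let $\theta$ be the variable of the oblique edge at $b_{ij}$, and $\theta'$ that of the radial edge. Balance at $b_{ij}$ gives
$$
\omega_{ij}\,\delta r_{ij}+\theta'r_{ij}=\omega_{ij}\,\theta\times r_{ij}.
$$
Since $\delta r_{ij}\perp r_{ij}$, we get $\theta'=0$ and $\delta r_{ij}=\theta\times r_{ij}$. The whole ring edge therefore rotates with its force. We obtain a flex of $(p',f')$, which must be trivial, so the original flex is trivial.

For condition ii) of Definition 2, the oblique edges make each cluster $\{o_i,a_{ij},b_{i-1,j}:j=1,2,3\}$ translate as a unit. The relative translation of consecutive clusters is orthogonal to $r_{i1},r_{i2},r_{i3}$, so it is zero. Thus $(p,f)$ is force-rigid.

Finally, write $n=7t+r$ with $0\le r\le6$. Attach each of the $r$ extra vertices to $\mathcal G_t$ by three edges with zero force. Balance at such a vertex makes the three variables $\theta_k$ vanish, and the three length equations determine its velocity. So both conditions of Definition 2 are preserved. Proposition 2 gives a 3-stabilizable graph with $9t+3r\le(9n+72)/7$ edges. ∎

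## VII. Concluding Remarks

For generic targets and decoupled edge controllers, rigidity is forced when the equilibrium forces are radial. Using the full space of balanced forces singled out in [1] replaces it by 2-connectivity in the plane, and lowers the edge count in space from $3n-6$ to $9n/7+O(1)$. Inequality (11) explains why the saving stops there: each oblique edge costs $d-3$ null directions, so only boundedly many are possible when $d\ge4$.

The results have definite limits. The spatial construction is local, and its edge state must be shared by the two ends of the edge. The lower bounds for $d\ge3$ concern exponential stability of one orbit of the full state, so they do not cover slower convergence or neutral controller modes. Small equivariant errors in the controllers preserve a nearby stable shape, but that shape may rotate slowly. An exact description of the 3-stabilizable graphs, and almost global convergence on nonrigid graphs in space, are left open.
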